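# How Slow Is Monte Carlo Exploring Starts? The Exact Exponent on Finite-Horizon Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

*Monte Carlo Exploring Starts* (MCES) is the most elementary control algorithm of reinforcement learning. It converges on every finite-horizon Markov decision process, but the number of episodes it needs has remained unknown. We show that no polynomial bounds this number. For every fixed horizon $H\ge3$ and accuracy $\varepsilon\le1/2$, the worst case over problems with $N$ state-action pairs is $N^{H-1}$ episodes, up to a logarithmic factor. The lower bound holds with uniform starts, at most two actions per state, and deterministic transitions and rewards. More generally, when the $n$th return of a pair receives the step size $n^{-\omega}$, with $0<\omega\le1$, the exact exponent of $N$ is $1+\omega+\dots+\omega^{H-2}$. Within this family, sample averaging is the only rule whose exponent is unbounded in $H$.

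## 1 Introduction

**Monte Carlo Exploring Starts.** MCES [12, Section 5.3] starts each episode from a random state-action pair and then follows the greedy policy. It estimates the value of every pair by the average of all the returns observed after that pair. It uses no model, no bootstrapping and no tuning parameter. The difficulty of its analysis, already raised in [11], is that each average mixes returns generated by many different policies.

**The finite-sample question.** Wang, Yuan, Shao and Ross [15] proved that MCES converges almost surely on a class of Markov decision processes (MDPs) that contains all finite-horizon problems. Their theorem gives no rate. Chen, Ross and Youssef [1] took up the question of sample complexity and obtained a polynomial bound for a modified algorithm, which evaluates each policy on a fresh batch of episodes. The question remains for the algorithm itself:

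*Does MCES find a near-optimal policy of a finite-horizon MDP in polynomially many episodes?*

Exploration is not the obstacle. With $N$ pairs and uniform starts, every pair has been tried after about $N\log N$ episodes, which reveals a deterministic MDP entirely.

**Proposed approach.** We count the returns accumulated by an action while it is greedy. An optimal action may collect $m$ poor returns because the states after it have not yet been solved. If it then loses the lead, it is updated only once every $N$ episodes on average, and repairing its estimate takes of order $Nm$ episodes. During that time, the preceding layer collects of order $Nm$ poor returns. We build an MDP in which this happens in every layer, and we show that no MDP has a larger exponent.

**Contributions.**

1. We answer the question negatively. On deterministic MDPs of size polynomial in $H$, MCES can need $2^{\Omega(H\log H)}$ episodes (Theorem 4.1).
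2. We prove an upper bound for every finite-horizon MDP, initialization and tie-breaking rule (Theorem 4.2).
3. The two bounds give the exact exponent of $N$ for every horizon $H\ge3$ and every step size $n^{-\omega}$ (Corollary 4.3).
4. For $\omega<1$, we prove a bound that is polynomial in $N$, $H$ and the inverse action gap (Proposition 4.4).

**Organization of the article.** Section 2 reviews earlier work. Section 3 defines the algorithm and the hard instance. Section 4 states and discusses the results, and Section 5 lists the remaining questions. Appendix A collects elementary tools, Appendix B proves the lower bound, and Appendix C proves the upper bounds.

## 2 Related Works

**On the convergence of MCES.** Tsitsiklis [14] proved convergence in discounted MDPs when starts are uniform and only the initial pair of each episode is updated. Liu [7] treated the undiscounted case, and Oliviers and Vinnicombe [9] required uniformity only over the actions of each state. For updates along the whole episode, convergence is known under feed-forward assumptions [8, 15] and, for a related first-visit algorithm, for discount factors below $1/2$ [4].

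Non-convergent examples appear in [2, 10, 15]. The closest to ours are in [10], where unequal visit counts are identified as the reason why sample averages fail. These examples use cyclic MDPs and start distributions that depend on the current estimates.

**On finite-sample bounds.** The algorithm of [1] keeps its policy fixed during a batch and discards the old returns afterwards, which removes the effect studied here. For discounted Q-learning, the step size $1/n$ is known to be slow [5, 13]. Even-Dar and Mansour [5] give upper bounds for asynchronous Q-learning in terms of a covering time. This time enters with the power $1/(1-\omega)$ when $\omega<1$, and with a power that grows with the effective horizon when $\omega=1$. Our upper bounds have a similar shape, and combine this idea of forgetting in stages with the backward induction of [15]. The lower bound of [5] is caused by bootstrapping and does not apply to Monte Carlo returns.

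**On averages in tree search.** Coquelin and Munos [3] showed that UCT can be extremely slow on deterministic trees, because the best leaf is reached very late. Feldman and Domshlak [6] improved Monte Carlo planning by separating exploration from estimation and by forgetting old samples.

**Position of the article.** To our knowledge, no finite-sample upper bound and no superpolynomial lower bound have been published for unmodified MCES on finite-horizon MDPs. We provide both. In our lower bound the starts are independent and uniform, there is no cycle and no reward noise, and every pair is sampled regularly from the beginning.

## 3 Method

### 3.1 Notations

The states are partitioned into finite layers $\mathcal S_1,\dots,\mathcal S_H$, where the index is the number of remaining steps. Each state has a finite ordered set of actions, and $N$ is the total number of state-action pairs. Playing $a$ in $s\in\mathcal S_h$ produces a reward in $[0,1]$ and a state in $\mathcal S_{h-1}$, with a joint law that depends only on $(s,a)$. The episode ends after layer $1$.

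A policy $\pi$ assigns an action to each state. Its value functions are $V^\pi$ and $Q^\pi$, and the optimal ones are $V^*$ and $Q^*$. We set
$$\operatorname{err}(\pi)=\max_s\big(V^*(s)-V^\pi(s)\big).$$
Starts are drawn from a fixed distribution $\mu$ on pairs, with $p=\min_{s,a}\mu(s,a)>0$. Uniform starts give $p=1/N$.

For $\omega\in(0,1]$, define
$$\chi_h=1+\omega+\dots+\omega^{h-1},\qquad \chi_0=0 .$$
Then $\chi_h=1+\omega\chi_{h-1}$ and $(1-\omega)\chi_h=1-\omega^h$.

### 3.2 The MCES Algorithm

> **Algorithm 1: MCES with step size $n^{-\omega}$**
>
> Initialize $Q$ to $Q_0$ and every counter $n(s,a)$ to $0$. For $t=1,2,\dots$:
> 1. Choose $\pi_t(s)\in\arg\max_aQ(s,a)$ for every state $s$.
> 2. Draw a pair from $\mu$, independently of the past. Play it, then follow $\pi_t$.
> 3. For each pair $(s,a)$ of the episode, let $G$ be the sum of the rewards from that pair onward, and set
> $$n(s,a)\leftarrow n(s,a)+1,\qquad Q(s,a)\leftarrow Q(s,a)+n(s,a)^{-\omega}\big(G-Q(s,a)\big).$$

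The case $\omega=1$ is the algorithm of [12]. No state occurs twice in an episode, so first-visit and every-visit updates coincide.

We write $Q_t$ and $n_t$ for the tables after episode $t$. We write $X_t(s,a)$ for the number of episodes up to $t$ that *start* at $(s,a)$. The *standard configuration* has uniform starts, $Q_0=0$, and ties broken in favor of the first action.

### 3.3 The Ladder MDP

Given $H\ge3$, $\omega$ and $N$, set
$$K=100H,\qquad b=K^{-3-2/\omega},\qquad \eta=\frac1{2H}=\frac{50}{K},\qquad \kappa_h=1-h\eta .$$
Thus $1>\kappa_1>\dots>\kappa_{H-1}>1/2$. There are two kinds of actions. A *free* action has reward $1$, and a *toll* action in layer $h$ has reward $1-\kappa_h$.

- Layer $1$ contains $u_1$, whose actions are (toll, free) in this order, and $v_1$, whose only action is free.
- For $2\le h\le H-1$, layer $h$ contains two *ladder states* $u_h$ and $v_h$, whose actions are (free, toll) in this order. From either state, free leads to $u_{h-1}$ and toll leads to $v_{h-1}$.
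- A *feeder* of a ladder state $s\in\mathcal S_h$ is a state of layer $h+1$ whose only action is free and leads to $s$. Each $u_h$ has $\lceil N/K\rceil$ feeders and each $v_h$ has $\lceil bN\rceil$ feeders. We then add feeders of $u_{H-1}$ until there are exactly $N$ pairs.

Before the last addition there are at most $N/50+6H$ pairs, so the construction is possible when $N\ge K$. The optimal policy plays free everywhere.

## 4 Theoretical Analysis

**Theorem 4.1 (Lower bound – Deterministic case).** *Let $\omega\in(0,1]$, $H\ge3$ and $N^{\omega^{H-2}}\ge(100H)^{14}$. Run Algorithm 1 on the ladder MDP in the standard configuration. With probability at least $1/4$,*
$$V^*(s)-V^{\pi_t}(s)>\frac12\qquad\text{for all } s\in\mathcal S_H\text{ and all } t\le\left(\frac{N}{(100H)^6}\right)^{\chi_{H-1}}.$$

For $\omega=1$ and $N=(100H)^{14}$, this gives $(100H)^{8(H-1)}$ episodes, which rules out any polynomial bound. The statement covers all the policies up to that time, so returning the best iterate does not help.

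Appendix B contains the proof. To explain it, call a state *released* once its greedy path has stopped paying tolls for good. The state $v_{h-1}$ has fewer feeders than $u_{h-1}$, so it stores fewer poor returns and is released earlier. A ladder state of layer $h\ge3$ therefore goes through three phases.

1. Before $v_{h-1}$ is released, free leads to one toll and toll leads to two. Free is greedy, and the feeders fill its average with poor returns.
2. Between the two releases, toll costs $\kappa_h$ and free costs at least $\kappa_{h-1}$. Toll has few stored returns, so its estimate adapts in time to take the lead.
3. After $u_{h-1}$ is released, free is the better action, but it is now sampled only through exploring starts.

If the first phase lasts $r$ episodes, the third lasts about $Nr^\omega$ episodes. Iterating this relation produces the exponent $\chi_{H-1}$. The next theorem shows that random rewards and transitions cannot increase it.

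**Theorem 4.2 (Upper bound – General case).** *Let $\omega\in(0,1]$, $H\ge2$, $\delta\in(0,1)$ and $L_t=\log(8Nt^3/\delta)$. For every MDP, start distribution, initialization and tie-breaking rule, with probability at least $1-\delta$,*
$$\operatorname{err}(\pi_t)\le H\,20^H\sqrt{L_t}\,\left(\frac{p^{-\chi_{H-1}}}{t}\right)^{\omega/2}\qquad\text{for all }t\ge1 .$$
*If step 3 updates only the initial pair of each episode, the bound holds with $p^{-1}$ in place of $p^{-\chi_{H-1}}$.*

This is proved in Appendix C.2. For sample averages and uniform starts, $(CN)^{H-1}/\varepsilon^2$ episodes suffice for accuracy $\varepsilon$, up to logarithmic factors, where $C$ is a universal constant.

Let $T_\omega(N,H,\varepsilon)$ be the least $T$ such that, on every MDP with $N$ pairs and horizon $H$, the standard configuration satisfies
$$\mathbb P\big(\operatorname{err}(\pi_t)\le\varepsilon\text{ for all }t\ge T\big)\ge 9/10 .$$

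**Corollary 4.3 (Exact exponent).** *Fix $H\ge3$, $\omega\in(0,1]$ and $\varepsilon\in(0,1/2]$. There are constants $c,c'>0$, depending on these three parameters, such that for all large $N$,*
$$c\,N^{1+\omega+\dots+\omega^{H-2}}\ \le\ T_\omega(N,H,\varepsilon)\ \le\ c'\,N^{1+\omega+\dots+\omega^{H-2}}(\log N)^{1/\omega}.$$

The left inequality is Theorem 4.1. The right one is Theorem 4.2 with $\delta=1/10$, since $L_tt^{-\omega}$ is decreasing in $t$ when $N$ is large.

Updating along the whole episode is meant to make better use of the data. By the last statement of Theorem 4.2, it is also what raises the exponent of sample averaging from $1$ to $H-1$.

One can keep these updates and change the step size instead, since $\chi_{H-1}<1/(1-\omega)$ when $\omega<1$. The factor $20^H$ can then be traded for a dependence on the action gap. Let $\Delta$ be the smallest positive value of $V^*(s)-Q^*(s,a)$. If there is none, every policy is optimal.

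**Proposition 4.4 (Polynomial bound – Case $\omega<1$).** *In the setting of Theorem 4.2, assume $\omega<1$. With probability at least $1-\delta$, the policy $\pi_t$ is optimal for every $t$ such that*
$$t\ge\max\left\{\left(\frac{16H^2}{p\Delta}\right)^{\frac1{1-\omega}},\ \frac{8H}{p}\left(\frac{9H^2L_t}{\Delta^2}\right)^{\frac1\omega}\right\}.$$

Appendix C.3 gives the proof. The ladder has $\Delta>1/2$. The instances that take $2^{\Omega(H\log H)}$ episodes with sample averages are thus solved in polynomially many episodes for any fixed $\omega<1$.

## 5 Conclusions and Perspectives

MCES converges on finite-horizon problems, but its worst-case sample complexity grows like $N^{H-1}$. The delay comes from the imbalance between the visits that an action receives while it is greedy and those it receives afterwards.

Three questions remain. Our bounds match in $N$ for fixed $H$ and $\varepsilon$, and we have not determined the joint dependence on all three. The lower bound uses the standard configuration and does not cover optimistic initialization. Finally, we do not know whether a gap-free bound can be polynomial in $H$ when $\omega<1$.

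## References

[1] S.-W. Chen, K. Ross, P. Youssef. Finite-sample analysis of the Monte Carlo Exploring Starts algorithm for reinforcement learning. arXiv:2410.02994, 2024.

[2] Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.

[3] P.-A. Coquelin, R. Munos. Bandit algorithms for tree search. *UAI*, 2007.

[4] S. Delattre, N. Fournier. Markov decision processes: on the convergence of the Monte-Carlo first visit algorithm. arXiv:2501.08800, 2025.

[5] E. Even-Dar, Y. Mansour. Learning rates for Q-learning. *JMLR* 5, 2003.

[6] Z. Feldman, C. Domshlak. Simple regret optimization in online planning for Markov decision processes. *JAIR* 51, 2014.

[7] J. Liu. On the convergence of reinforcement learning with Monte Carlo Exploring Starts. *Automatica* 129, 2021.

[8] J. Lubars, A. Winnicki, M. Livesay, R. Srikant. Optimistic policy iteration for MDPs with acyclic transient state structure. Preprint, 2021.

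[9] O. Oliviers, G. Vinnicombe. Convergence of Monte Carlo optimistic policy iteration: beyond uniform state-action updates. arXiv:2606.10580, 2026.

[10] O. Oliviers, G. Vinnicombe. Exploring starts are not enough: counterexamples and a fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026.

[11] R. S. Sutton. Open theoretical questions in reinforcement learning. *EuroCOLT*, 1999.

[12] R. S. Sutton, A. G. Barto. *Reinforcement Learning: An Introduction*, 2nd edition. MIT Press, 2018.

[13] C. Szepesvári. The asymptotic convergence-rate of Q-learning. *NIPS*, 1997.

[14] J. N. Tsitsiklis. On the convergence of optimistic policy iteration. *JMLR* 3, 2002.

[15] C. Wang, S. Yuan, K. Shao, K. Ross. On the convergence of the Monte Carlo Exploring Starts algorithm for reinforcement learning. *ICLR*, 2022.

## A Reminders on Weighted Averages and Counts

For integers $0\le m\le n$, let
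$$w(m,n)=\prod_{j=m+1}^n(1-j^{-\omega}).$$
In particular, $w(0,n)=0$ for $n\ge1$. After $n\ge1$ returns $G_1,\dots,G_n$, the estimate of a pair is $\sum_jc_{j,n}G_j$, where
$$c_{j,n}=j^{-\omega}w(j,n)=w(j,n)-w(j-1,n).$$
These weights are nonnegative and sum to $1$. The first $m$ returns have total weight $w(m,n)$.

**Fact 1.** For $m\ge1$ and $k\ge0$,
$$1-\frac{k}{m^\omega}\le w(m,m+k)\le\frac{m^\omega}{m^\omega+k}.\tag{1}$$
The left inequality follows from $\prod(1-y_j)\ge1-\sum y_j$ for $y_j\in[0,1]$. For the right one, $(m+j)^\omega\le m^\omega+j$ bounds the $j$th factor by $(m^\omega+j-1)/(m^\omega+j)$, and the product telescopes.

**Fact 2.** We have $\sum_jc_{j,n}^2\le n^{-\omega}$. Indeed, $c_{j,n}/c_{j+1,n}=((j+1)^\omega-1)/j^\omega\le1$, so the largest weight is $c_{n,n}=n^{-\omega}$.

**Fact 3.** Let $W_t$ be the sum of $t$ independent Bernoulli variables of mean $\beta$. The processes $2^{W_t}e^{-\beta t}$ and $2^{-W_t}e^{\beta t/2}$ are nonnegative supermartingales starting at $1$. Markov's inequality gives, for $L>0$,
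$$\mathbb P(W_t>2\beta t+2L)\le e^{-L},\qquad \mathbb P(W_t<\beta t/2-2L)\le e^{-L}.\tag{2}$$
If $W_t\notin[\beta t/2,2\beta t]$, one of the two processes exceeds $e^{\beta t/8}$. Ville's maximal inequality therefore gives
$$\mathbb P\big(\exists\, t\ge t_0:\ W_t\notin[\beta t/2,\,2\beta t]\big)\le2e^{-\beta t_0/8}.\tag{3}$$

## B Proof of Theorem 4.1

Section B.1 defines an event $\mathcal E$ of probability at least $1/4$. The rest of the proof is deterministic on $\mathcal E$. Section B.2 analyzes one layer, and Section B.3 carries out the induction.

### B.1 Preliminaries

We work with costs, that is, sums of tolls $\kappa_h$. Let $C_t(s)$ be the cost of following $\pi_t$ from $s$. Then $C_t(s)=V^*(s)-V^{\pi_t}(s)$. For $s\in\{u_h,v_h\}$, a positive cost is at least $\kappa_h$.

For a ladder state $s$ of layer $h$, define the estimated costs
$$Y_t(s)=h-Q_t(s,\text{free}),\qquad Z_t(s)=h-Q_t(s,\text{toll}).$$
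Each equals $h$ until its action is tried, and is afterwards a weighted average of the observed costs. In episode $t$, the cost observed after free is $C_t(u_{h-1})$, and the cost observed after toll is $\kappa_h+C_t(v_{h-1})$. Moreover,
$$\pi_{t+1}(s)=\text{free}\iff Y_t(s)\le Z_t(s).$$

Let $N\beta(s)$ be the number of feeders of $s$, and let $D_t(s)$ count the episodes up to $t$ that start at one of them. The hypothesis on $N$ implies $N\ge K^{14/\omega}$. Hence
$$bN\ge K^9,\qquad b\le\beta(v_h)\le2b,\qquad\beta(u_h)\ge1/K\ge b.\tag{4}$$

Let $R(u_1)$ be the first episode that starts at $(u_1,\text{free})$. For a ladder state $s$ of layer $h$, define the stopping time
$$R(s)=\min\{t>R(u_{h-1}):Y_t(s)\le Z_t(s)\},$$
with $\min\emptyset=\infty$. We say that $s$ is *released* if $R(s)<\infty$ and
$$0<C_t(s)<1\ \text{ for }t\le R(s),\qquad C_t(s)=0\ \text{ for }t>R(s).$$
The state $u_1$ is almost surely released. It plays toll until free has been tried, which requires an exploring start, and it plays free afterwards.

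Set $r_1=\lceil N/50\rceil$, and let $f(s)$ be the first episode that starts at $(s,\text{toll})$. The event $\mathcal E$ is the intersection of the following events, in which $s$ ranges over the ladder states.

- **(E1)** For both actions $a$ and all $t\ge KN$, we have $t/(2N)\le X_t(s,a)\le2t/N$. For all $t\ge r_1$, we have $\beta(s)t/2\le D_t(s)\le2\beta(s)t$.
- **(E2)** Some episode before $f(s)$ starts at a feeder of $s$.
- **(E3)** Both $f(u_2)$ and $f(v_2)$ lie strictly between $r_1$ and $R(u_1)$, and $R(u_1)\le Kr_1$.
- **(E4)** If $R(s)<\infty$, every interval $(R(s),t]$ contains at least as many starts at feeders of $s$ as starts at $(s,\text{toll})$.

By (3) and (4), (E1) fails with probability at most $12He^{-K/8}<0.001$.

For a given $s$, (E2) fails with probability at most $1/(N\beta(s))\le K^{-9}$. The same bound holds for (E4). Indeed, the starts after $R(s)$ are again independent and uniform, and a walk whose upward steps are $N\beta(s)$ times more likely than its downward steps reaches $-1$ with probability $1/(N\beta(s))$. These failures have total probability at most $4HK^{-9}<0.001$.

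By symmetry, $R(u_1)$ is the largest of the three first-start times in (E3) with probability $1/3$. Since $K\ge300$, (E3) has probability at least $1/3-2r_1/N-e^{-K/50}>0.28$. We conclude that $\mathbb P(\mathcal E)\ge1/4$.

### B.2 Analysis of One Layer

**Lemma B.1 (Initial phase).** *Assume $\mathcal E$, and let $s$ be a ladder state of layer $h\ge3$. If $C_t(u_{h-1})<1$ and $C_t(v_{h-1})>0$ for all $t\le T$, then $\pi_t(s)=\text{free}$ for all $t\le T$.*

*Proof.* While neither action has been tried, the tie is broken in favor of free. By (E2), free is therefore tried first. Up to episode $T$, all its observed costs are below $1$. The initial estimate of toll exceeds $1$, and so do all its observed costs, which are at least $\kappa_h+\kappa_{h-1}$. Thus $Y_t(s)<1<Z_t(s)$ from the first trial of free until episode $T$. $\square$

**Lemma B.2 (Amplification).** *Assume $\mathcal E$ and let $2\le h\le H-1$. Suppose that $u_{h-1}$ is released, and put $\rho=R(u_{h-1})$. Suppose that there are integers $r\le\sigma\le\rho$ with*
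$$r_1\le r\le N^{\chi_{h-1}},\qquad\sigma\le Kr,\qquad\rho\le K^8r,$$
*such that, for both $s\in\{u_h,v_h\}$:*

- *(a) $\pi_t(s)=\text{free}$ for $t\le r$;*
- *(b) $\kappa_h\le Z_t(s)\le\kappa_h+\eta/2$ for $t\ge\sigma$;*
- *(c) $C_t(v_{h-1})=0$ for $t>r$.*

*Then $u_h$ and $v_h$ are released, $R(v_h)\ge KN$, and*
$$K\le\frac{R(u_h)}{R(v_h)}\le K^8,\qquad K^{-6}Nr^\omega\le R(v_h)\le Nr^\omega.\tag{5}$$

*Proof.* Let $s\in\{u_h,v_h\}$. By (a) and (c), for every $t$,
$$C_t(s)=\begin{cases}\kappa_h&\text{if }\pi_t(s)=\text{toll},\\ C_t(u_{h-1})&\text{otherwise.}\end{cases}\tag{6}$$
In particular, $0<C_t(s)<1$ for $t\le\rho$. Since $K^8r\ge KN$, (E1) also gives, for every ladder state $s'$ and action $a$,
$$X_\rho(s',a)\le X_{K^8r}(s',a)\le2K^8r/N.\tag{7}$$

*Step 1: the number of poor returns.* Let $F(s)=n_\rho(s,\text{free})$. By (a) and (E1),
$$F(s)\ge D_r(s)\ge\beta(s)r/2\ge1 .$$

Up to episode $\rho$, every cost observed after free lies in $[\kappa_h+\eta,1)$. With (b), this gives $Y_t(s)>Z_t(s)$ for $\sigma\le t\le\rho$. By the definition of $R(s)$,
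$$\pi_t(s)=\text{toll}\qquad\text{for }\sigma<t\le R(s).\tag{8}$$
An episode counted in $F(s)$ therefore starts at $(s,\text{free})$ or has index at most $\sigma$. By (7), $F(u_h)\le Kr+2K^8r/N\le2Kr$.

The state $v_h$ can be entered only from its feeders and, if $h\le H-2$, through the two toll actions of layer $h+1$. Lemma B.1 with $T=\rho$ shows that these two actions are played only as exploring starts up to episode $\rho$. Using (E1), (7) and (4),
$$F(v_h)\le D_{Kr}(v_h)+6K^8r/N\le5bKr.$$
We have obtained
$$\frac r{2K}\le F(u_h)\le2Kr,\qquad\frac{br}2\le F(v_h)\le5bKr.\tag{9}$$
As $b=K^{-3-2/\omega}$, the ratio $F(u_h)/F(v_h)$ lies in $[K^{2/\omega},K^{5+2/\omega}]$. Consequently,
$$K^2\le\frac{F(u_h)^\omega}{F(v_h)^\omega}\le K^7,\qquad\tfrac12K^{-5}r^\omega\le F(v_h)^\omega\le K^{-2}r^\omega.\tag{10}$$
The hypotheses on $r$ and $N$ give $r^{1-\omega}\le N^{1-\omega^{h-1}}\le N/K^{14}$. With (10), both states satisfy
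$$NF(s)^\omega\ge K^9r/2.\tag{11}$$

*Step 2: the time needed to forget them.* Write $F=F(s)$ and $R=R(s)$. By (8), during $(\rho,R]$ the free action is updated only through exploring starts, and each observed cost is $0$. After $j$ such updates its estimate is $Y_\rho(s)\,w(F,F+j)$, where $\kappa_h+\eta\le Y_\rho(s)<1$.

By (1), this estimate exceeds $\kappa_h+\eta/2$ when $j<\eta F^\omega/2$, and it is below $1/2<\kappa_h$ when $j\ge F^\omega$. In view of (b) and (E1), $R$ is finite, and the number $k$ of these updates satisfies
$$\frac{25}{K}F^\omega\le k\le\lceil F^\omega\rceil\le2F^\omega .$$
By (11), $k>2K^8r/N$. Comparing with (7) yields
$$R>K^8r\ge KN\qquad\text{and}\qquad k\le X_R(s,\text{free})\le2k .$$
We can thus apply (E1) at time $R$, and we find
$$\frac8K\,NF(s)^\omega\le R(s)\le8\,NF(s)^\omega.\tag{12}$$
Together, (10) and (12) prove (5).

*Step 3: free keeps the lead.* Let $m=n_R(s,\text{free})$ and $m'=n_R(s,\text{toll})$. By (9) and (4),
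$$m=F+k\le3F\le6K^2\beta(s)r .$$
By (8) and (E1),
$$m'\ge D_R(s)-D_{Kr}(s)\ge\beta(s)r\,(K^8/2-2K)\ge m.$$

We prove by induction that $Y_t(s)\le Z_t(s)$ for all $t\ge R$. This holds at $t=R$. Suppose that free is greedy throughout $(R,t]$, and let $i$ and $j$ be the numbers of updates of free and toll in that interval. By (E4), $i\ge j$. The new costs of free are zero and those of toll are nonnegative. Since $m\le m'$,
$$Y_t(s)=Y_R(s)\,w(m,m+i)\le Z_R(s)\,w(m',m'+j)\le Z_t(s).$$
Hence free is played in every episode after $R$. With (6) and (8), this shows that $s$ is released. $\square$

### B.3 End of the Proof of Theorem 4.1

Assume $\mathcal E$, and write $r_h=R(v_h)$ for $h\ge2$. We show by induction that Lemma B.2 applies to each layer $h\in\{2,\dots,H-1\}$ with $r=r_{h-1}$.

*Layer 2.* Take $r=r_1\le N$ and $\sigma=\rho=R(u_1)$. By (E3), $r<\rho\le Kr$. Condition (c) holds because $v_1$ always has cost $0$.

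Let $s\in\{u_2,v_2\}$. While toll is untried, $Z_t(s)=2\ge Y_t(s)$. Hence free is greedy up to episode $f(s)>r$, which is (a). For $t\ge f(s)$ we have $Z_t(s)=\kappa_2$. Since $f(s)<\sigma$, this gives (b).

*Layer $h\ge3$.* By induction, $u_{h-1}$ and $v_{h-1}$ are released, $r=r_{h-1}\ge KN$, and $Kr\le\rho\le K^8r$. Iterating the upper bound in (5) from $r_1\le N$ gives $r\le N^{\chi_{h-1}}$. Take $\sigma=Kr$.

Condition (c) holds because $v_{h-1}$ is released, and (a) follows from Lemma B.1 with $T=r$.

For (b), conditions (a) and (E1) show that $m=n_r(s,\text{toll})=X_r(s,\text{toll})$ lies in $[1,2r/N]$. These $m$ observed costs lie in $[\kappa_h,\kappa_h+1]$, and all later ones equal $\kappa_h$. For $t\ge Kr$, (E1) gives $n=n_t(s,\text{toll})\ge Kr/(2N)$. By (1) and $m^\omega\le m$,
$$0\le Z_t(s)-\kappa_h\le w(m,n)\le\frac mn\le\frac4K\le\frac\eta2 .$$
This completes the induction.

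Finally, $r_1\ge N/K^6$, and (5) gives $r_h\ge(N/K^6)\,r_{h-1}^\omega$. Therefore
$$R(u_{H-1})\ge R(v_{H-1})\ge(N/K^6)^{\chi_{H-1}} .$$
Every state of layer $H$ is a feeder of $u_{H-1}$ or $v_{H-1}$. Up to episode $R(v_{H-1})$, its cost is at least $\kappa_{H-1}>1/2$. $\square$

## C Proofs of the Upper Bounds

### C.1 Preliminaries

Fix a pair $(s,a)$. Let $t_1<t_2<\dots$ be the episodes in which it is updated, and let $G_1,G_2,\dots$ be the corresponding returns. Given the history up to the moment of the $j$th such visit, $G_j$ lies in $[0,H]$ and has mean $Q^{\pi_{t_j}}(s,a)$. It is known before the next visit. The centered returns are therefore martingale differences.

For fixed $n$ the weights $c_{j,n}$ are deterministic. By the Azuma–Hoeffding inequality and Fact 2, the bound
$$\Big|\sum_{j=1}^nc_{j,n}\big(G_j-Q^{\pi_{t_j}}(s,a)\big)\Big|\le H\sqrt{\frac{L_n}{2n^\omega}}\tag{13}$$
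fails with probability at most $2e^{-L_n}$. By (2), for integers $0\le\tau<t$, each of the bounds
$$X_t(s,a)\le2\mu(s,a)t+2L_t,\qquad X_t(s,a)-X_\tau(s,a)\ge\tfrac12\mu(s,a)(t-\tau)-2L_t\tag{14}$$
fails with probability at most $e^{-L_t}$. Summing over all pairs and indices gives a total of at most $2\sum_{j\ge1}\delta/(4j^2)<\delta$. From now on, we assume that (13) and (14) hold throughout.

Define the normalized errors
$$e_h(t)=\frac1H\max_{s\in\mathcal S_h}\big(V^*(s)-V^{\pi_t}(s)\big)\in[0,1],\qquad e_0(t)=0.$$
For $s\in\mathcal S_h$, we have $0\le Q^*(s,a)-Q^{\pi_t}(s,a)\le He_{h-1}(t)$.

Fix $t$, and suppose that every pair of layer $h$ has a count $n=n_{t-1}(s,a)\ge1$ that satisfies
$$\sqrt{\frac{L_n}{2n^\omega}}\le\nu,\qquad\sum_{j=1}^nc_{j,n}\,e_{h-1}(t_j)\le\xi.\tag{15}$$
By (13), $Q^*-H(\xi+\nu)\le Q_{t-1}\le Q^*+H\nu$ on that layer. Comparing the greedy action with an optimal one, we obtain for all $s\in\mathcal S_h$
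$$V^*(s)-Q^*(s,\pi_t(s))\le H(\xi+2\nu),\qquad\text{hence}\qquad e_h(t)\le\xi+2\nu+e_{h-1}(t).\tag{16}$$

### C.2 Proof of Theorem 4.2

Fix $T$, and put $L=L_T$ and $\lambda=\omega/2$. Let $x_h=\chi_h$ for $h<H$, and let $x_H=\chi_{H-1}$. We prove by induction on $h$ that
$$e_h(t)\le20^h\sqrt L\,\big(p^{-x_h}/t\big)^\lambda\qquad\text{for }1\le t\le T.\tag{17}$$
Taking $t=T$ then proves the bound. The case $h=0$ is trivial.

Let $h\ge1$, so that $x_h\ge1$. If $t<p^{-x_h}$ or $pt<64L$, the right side of (17) exceeds $1$. We therefore assume $t\ge p^{-x_h}$ and $pt\ge64L$. Set
$$B=20^{h-1}\sqrt L\,p^{-\lambda x_{h-1}},\qquad U=20^{h-1}\sqrt L\,\big(p^{-x_h}/t\big)^\lambda .$$
The induction hypothesis reads $e_{h-1}(\tau)\le B\tau^{-\lambda}$ for $\tau\le T$, and we must show that $e_h(t)\le20U$. Note that $Bt^{-\lambda}\le U$ and $\sqrt L\,(pt)^{-\lambda}\le U$.

Fix a pair of layer $h$, and write $\bar\mu=\mu(s,a)$ and $n=n_{t-1}(s,a)$. By (14), the interval $(t/8,t-1]$ contains at least $\bar\mu t/4-2L\ge\bar\mu t/8$ starts at this pair. Hence $n\ge pt/8$, and the first condition of (15) holds with $\nu=2U$.

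For the second condition, let $\Theta$ be an auxiliary variable equal to $t_j$ with probability $c_{j,n}$. We write $\mathrm P$ and $\mathrm E$ for probability and expectation over $\Theta$, the run of the algorithm being fixed. For real $0<\tau\le t/8$ and $m=n_{\lfloor\tau\rfloor}(s,a)$, (1) gives
$$\mathrm P(\Theta\le\tau)=w(m,n)\le\frac{m^\omega}{n-m}\le\frac{8m^\omega}{\bar\mu t}.\tag{18}$$
This also holds when $m=0$. Let $\zeta=\min(1,B\Theta^{-\lambda})\,\mathbf 1_{\{\Theta\le t/8\}}$. Then
$$\sum_jc_{j,n}\,e_{h-1}(t_j)\le B(8/t)^\lambda+\mathrm E\zeta\le3U+\mathrm E\zeta .$$
We bound $\mathrm E\zeta$ in two cases.

*First case: $h<H$.* A pair is updated at most once per episode, so $m\le\tau$ in (18). As $\omega/\lambda=2$, this gives $\mathrm P(\zeta>y)\le8B^2/(pt\,y^2)$ for $y>0$. We integrate the minimum of this bound and $1$, and use $x_h=1+\omega x_{h-1}$:
$$\mathrm E\zeta\le\frac{2\sqrt8\,B}{\sqrt{pt}}\le6\cdot20^{h-1}\sqrt L\,\big(p^{-x_h}/t\big)^{1/2}\le6U .$$
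The last inequality holds because $p^{-x_h}/t\le1$ and $\lambda\le1/2$.

*Second case: $h=H$.* The pair is visited only through exploring starts, so (14) gives $m^\omega\le m\le2\bar\mu\tau+2L$. With $y_0=B(16/t)^\lambda\le4U$, (18) yields
$$\mathrm P(\zeta>y)\le\frac{16L}{pt}+\min\big\{1,(y_0/y)^{1/\lambda}\big\}.$$
Integrating over $y\in(0,1)$ and using $L/(pt)\le1/64$,
$$\mathrm E\zeta\le\frac{16L}{pt}+\frac{y_0}{1-\lambda}\le2\sqrt{\frac L{pt}}+8U\le10U .$$

In both cases, (15) holds with $\xi=13U$. By (16), $e_h(t)\le13U+4U+U\le20U$, which proves (17).

If only initial pairs are updated, take $x_h=1$ for all $h\ge1$. The first case covers $h=1$, and the argument of the second case applies to every $h\ge2$. This proves the last statement of the theorem. $\square$

### C.3 Proof of Proposition 4.4

Let $T$ satisfy the condition of the proposition. Put
$$L=L_T,\qquad k=\frac{pT}{8H},\qquad\ell=\Big\lfloor\frac{T-1}H\Big\rfloor .$$
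Since $\Delta\le H$, we have $k\ge k^\omega\ge9H^2L/\Delta^2\ge9L$. In particular $T\ge2H$, so $\ell\ge T/(2H)$. By (14), any $\ell$ consecutive episodes up to $T$ contain at least $2k-2L\ge k$ starts at each pair.

We show by induction on $h$ that $e_h(t)=0$ for $h\ell<t\le T$. This is true for $h=0$. Assume it for $h-1$, and take $h\ell<t\le T$.

For a pair of layer $h$, only the updates from episodes up to $(h-1)\ell$ contribute to the sum in (15). There are at most $T$ of them, and they are followed by at least $k$ updates before episode $t$. By (1), their total weight is at most $T^\omega/k$. Thus (15) holds with $\xi=T^\omega/k$ and $\nu=\sqrt{L/(2k^\omega)}$. For $s\in\mathcal S_h$, (16) gives
$$V^*(s)-Q^*(s,\pi_t(s))\le\frac{8H^2}{p\,T^{1-\omega}}+H\sqrt{\frac{2L}{k^\omega}}\le\frac\Delta2+\frac{\sqrt2}{3}\Delta<\Delta .$$
The action $\pi_t(s)$ is therefore optimal. Since $e_{h-1}(t)=0$, we get $e_h(t)=0$, which completes the induction. As $H\ell<T$, the policy $\pi_T$ is optimal in every layer. $\square$
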